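# A Covering Proof that General Fuzzy Systems are Function Approximators

Claude

*Autonomous unpublished manuscript*

**Key Words**—Approximation theory; fuzzy systems; open covers; rule bases; simplicial approximation.

**Abstract**—We give a short proof of Ying's theorem that general fuzzy systems uniformly approximate every continuous function on a cube. As in the original theorem, the input sets lie on a uniform grid and have bounded overlap, the output sets are equally spaced singletons, and the output is a weighted average over the active rules. The proof fixes the output sets first and lets them define an open cover of the cube. On a fine grid, the region where a rule can act lies in one member of the cover, and that member names the consequent. The proof uses no polynomials, no sampling or rounding, and no splitting of the error. It also shows that the output sets can be kept fixed as the input grid is refined. In addition, we prove that Ying's formula for the grid size of polynomial-based rules is sufficient for any number of inputs, without the verification step originally required.

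## 1. *Introduction*

A fuzzy controller or fuzzy model defines a function of its inputs, and one wants to know which functions can be approached in this way. Wang and Mendel (1992) showed, by the Stone–Weierstrass theorem, that systems with Gaussian memberships and product inference approximate all continuous functions on a compact set. Ying (1994) proved approximation for a broad class of membership functions, logical operations and defuzzifiers, and gave formulas for the number of rules. He replaced the target by a polynomial, encoded the polynomial in integer rule labels, and estimated the error monomial by monomial. Shiraishi *et al.* (2026) review these results and treat a different rule architecture.

The simplest earlier proofs known to us, and the closest to ours, are the direct arguments of Kosko (1994), Castro (1995) and Zeng and Singh (1995). They assign sampled values of the target to rules with small supports and appeal to uniform continuity. In Ying's systems a consequent is not a free real number: it is an integer label, multiplied by a scale that depends on the largest label in use. A direct proof of his theorem therefore samples the target, rounds the samples, fits the scale to the rounded table, and adds the sampling error to the rounding error.

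This leaves two questions. (1) Can those four steps be dropped? (2) Can Ying's quantitative conditions be recovered without his expansions?

We answer both affirmatively, for the systems defined in Section 2. The main proof keeps only two ingredients of the direct arguments, which are already short: the domain is compact, and an average of numbers in an interval stays in that interval. The four steps are replaced by one set inclusion, which selects the consequent, forces the correct scale, and is itself the error bound. The device is borrowed from topology. It is the star condition in the classical proof of the simplicial approximation theorem (Munkres, 1984, Sections 14–16), with an interval as the target. The approximation theorem is Ying's, and our contribution is this way of proving it.

Section 2 describes the systems. Section 3 proves the approximation theorem and the sufficient conditions (Theorems 3.3 and 3.4 of Ying, 1994). Section 4 revisits his two examples, and Section 5 concludes.

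## 2. *Components of the fuzzy systems*

The scaled input $x=(x_1,\dots,x_r)$ ranges over $X=[-1,1]^r$. Distances in $X$ are measured in the maximum norm, and $\|\cdot\|$ is the supremum norm of a function on $X$. For $n\ge1$, the input $x_i$ has $2n+1$ fuzzy sets $A_{i,j}$, centered at $j/n$ for $|j|\le n$. Each $p\in\{-n,\dots,n\}^r$ indexes one rule,

$$\text{IF } x_1 \text{ is } A_{1,p_1}\text{ AND}\cdots\text{AND } x_r\text{ is }A_{r,p_r}\text{ THEN } u \text{ is } U_{f(p)}.$$

The integer labels $f(p)$, not all zero, are chosen by the designer. They may depend on $n$, as they do in Ying's construction. He describes $f$ as a continuous function that is integer-valued at integer points. Every table of labels extends to such a function: put zero at the other integer points and interpolate multilinearly.

The designer also chooses an output bound $H>0$. With $M=\max_p|f(p)|$, the $2M+1$ output sets $U_m$, $|m|\le M$, are singletons at $mH/M$. Rule $p$ thus proposes the value

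$$y_p=\frac{H}{M}f(p).$$

Any T-norms, T-conorms and inference methods may be used to compute the memberships $\mu_k$ of the output sets involved at $x$. Each of these sets is the consequent of some active rule $p^{(k)}$. The generalized defuzzifier of Filev and Yager (1991) gives

$$F_n(x)=\frac{\sum_k \mu_k^{\alpha}\,y_{p^{(k)}}}{\sum_k\mu_k^{\alpha}},\qquad 0\le\alpha<\infty. \tag{1}$$

We use only two properties of this construction, and assume them throughout.

**(A1)** *Bounded overlap.* There are positive integers $c_1,\dots,c_r$, independent of $n$, such that rule $p$ is active only on the box

$$B_p=\{x\in X:\ |x_i-p_i/n|\le c_i/n \text{ for all } i\}.$$

**(A2)** *Averaging.* At every $x\in X$, the output $F_n(x)$ is a convex combination of values $y_p$ of active rules.

Both hold in Ying's setting, with $c_i$ equal to his $c_i^{\max}$. When $q_i/n\le x_i\le(q_i+1)/n$, the rules in his formula (1) satisfy $q_i\le p_i\le q_i+c_i$, which gives (A1). Property (A2) holds as soon as the denominator in (1) is nonzero, that is, as soon as the output is defined.

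The boxes cover $X$. Each has diameter at most $2c/n$, where $c=\max_i c_i$.

## 3. *Approximation theorem and sufficient conditions*

Throughout this section, $G$ is a real continuous function on $X$ and $\varepsilon>0$. We first record the averaging principle that we share with the direct arguments.

*Lemma 3.1.* If $|G(x)-y_p|<\varepsilon$ for every $p$ and every $x\in B_p$, then $\|F_n-G\|<\varepsilon$.

*Proof.* The boxes are compact and finite in number, so these differences have a maximum $\eta<\varepsilon$. By (A1), every value averaged at $x$ lies in $[G(x)-\eta,\,G(x)+\eta]$. By (A2), so does $F_n(x)$. ■

We also need Lebesgue's number lemma (Munkres, 2000, Lemma 27.5): *for a finite open cover $\{V_m\}$ of a compact metric space $X$, there is a $\delta>0$ such that every subset of diameter less than $\delta$ lies in one $V_m$.* Its proof takes one line. Unless some $V_m$ is all of $X$, let $\delta$ be the minimum of the positive continuous function $x\mapsto\max_m\operatorname{dist}(x,X\setminus V_m)$.

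*Theorem 3.2 (approximation theorem).* There exist $H>0$ and $n^*$ such that, for every $n>n^*$, some table of labels $f$ gives

$$\|F_n-G\|<\varepsilon$$

for every system satisfying (A1) and (A2) with the given $c_i$. If $G\not\equiv0$, one can take $H=\|G\|$ and $M=\lceil H/\varepsilon\rceil$ for all these $n$.

*Proof.* If $G\equiv0$, take $f\equiv1$ and $H=\varepsilon/2$. Otherwise put $H=\|G\|$, $K=\lceil H/\varepsilon\rceil$ and $h=H/K\le\varepsilon$. The open sets

$$V_m=\{x\in X:\ |G(x)-mh|<h\},\qquad m=-K,\dots,K,$$

cover $X$. Let $\delta$ be a Lebesgue number of this cover. For $n>n^*:=2c/\delta$ every box lies in some $V_m$, so we can choose the labels to satisfy

$$B_p\subset V_{f(p)}. \tag{2}$$

A point at which $|G|=H$ belongs to no $V_m$ with $|m|<K$, so a box containing it has label $\pm K$. Hence $M=K$ and $y_p=hf(p)$. Now (2) gives the hypothesis of Lemma 3.1. ■

This is the entire proof of Ying's Theorem 3.3. His Theorem 3.2, on polynomials, is a special case.

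The theorem can also be read as the convergence of a single sequence. Take increasing thresholds $n_j$ for the accuracies $1/j$, and use the $j$th design when $n_j<n\le n_{j+1}$. Then $F_n\to G$ uniformly.

If $G$ is given only on a nonempty compact set $D\subset X$, the same proof applies with $D$ in place of $X$ and $B_p\cap D$ in place of $B_p$. No extension of $G$ is needed, because $G$ is never evaluated at the grid points.

We turn to Ying's quantitative conditions, which concern rules read off from a polynomial

$$P(x)=\sum_d\beta_d\,x_1^{d_1}\cdots x_r^{d_r}.$$

They follow from Lemma 3.1 by a standard use of the mean value theorem.

*Theorem 3.3 (sufficient conditions).* Let $\|P-G\|\le\varepsilon_1$ and $\varepsilon=\varepsilon_1+\varepsilon_2$, with $\varepsilon_2>0$. Suppose that $y_p=P(p/n)$ for all $p$, and that

$$n>n^*:=\frac1{\varepsilon_2}\sum_d|\beta_d|\sum_{i=1}^r d_ic_i. \tag{3}$$

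Then $\|F_n-G\|<\varepsilon$.

*Proof.* On $X$, the $i$th partial derivative of $x_1^{d_1}\cdots x_r^{d_r}$ has absolute value at most $d_i$. For $x\in B_p$, the mean value theorem on the segment from $p/n$ to $x$ gives

$$|P(x)-y_p|\le\sum_d|\beta_d|\sum_{i=1}^r\frac{d_ic_i}{n}<\varepsilon_2 .$$

Thus $|G(x)-y_p|<\varepsilon$, and Lemma 3.1 applies. ■

The threshold (3) is Ying's formula (10) when $r=1$, and his formula (11) when $r>1$. In the latter case he derives it approximately and then requires the check

$$\sum_d|\beta_d|\Big[\prod_{i=1}^r(1+c_i/n)^{d_i}-1\Big]<\varepsilon_2 .$$

Theorem 3.3 shows that this check is unnecessary once (3) holds. Moreover, every $n$ that passes the check satisfies (3), since the bracket is at least $\sum_i d_ic_i/n$.

The values $y_p=P(p/n)$ are Ying's "transformed fuzzy rules". Suppose that they are not all zero and that $P$ has total degree $t$ and rational coefficients with common denominator $Q$. They are then realized by

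$$f(p)=Qn^tP(p/n),\qquad H=M/(Qn^t).$$

Ying obtains the same values by taking $H=\sum_d|\beta_d|$ and using $Qn^t\sum_d|\beta_d|$ for $M$. That number can exceed $\max_p|f(p)|$, as it does for $P=1-x^2$. Theorem 3.3 involves only the values $y_p$, so it covers both conventions.

Finally, the labels in Theorem 3.2 can be written down explicitly, and so can the grid size when $G$ is Lipschitz.

*Proposition 3.4.* Let $G\not\equiv0$, and let $H$, $K$, $h$ be as in the proof of Theorem 3.2. Suppose that $\max_{B_p}G-\min_{B_p}G<h$ for every $p$. Then the labels

$$f(p)=\Big\lceil \frac1h\min_{B_p}G\Big\rceil \tag{4}$$

satisfy (2), and hence give $M=K$ and $\|F_n-G\|<\varepsilon$. If $|G(x)-G(x')|\le\sum_iL_i|x_i-x_i'|$ on $X$, the supposition holds whenever

$$n>\frac2h\sum_{i=1}^r c_iL_i. \tag{5}$$

*Proof.* Let $a=\min_{B_p}G$. Since $|a|\le Kh$, we have $|f(p)|\le K$. For $x\in B_p$, both $G(x)$ and $hf(p)$ lie in $[a,a+h)$, which proves (2). The last assertion holds because the $i$th side of $B_p$ has length at most $2c_i/n$. ■

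## 4. *Examples*

We use the two targets of Ying (1994), with all $c_i=1$.

*Example 1.* Approximate $G(x)=\sin(3x)/(3x)$ on $[-1,1]$, where $G(0)=1$, with $\varepsilon=0.2$.

From $G(x)=\int_0^1\cos(3xs)\,ds$ we get $H=1$ and $|G'|\le3/2$. So $K=5$ and $h=0.2$, and (5) allows $n=16$. Since $G$ is even and decreases on $[0,1]$, formula (4) gives the following labels.

| $\lvert p\rvert$ | 0–5 | 6–7 | 8–10 | 11–12 | 13–16 |
|---|---|---|---|---|---|
| $f(p)$ | 5 | 4 | 3 | 2 | 1 |

The system has 33 rules and 11 output sets. The original design has 207 rules, and its labels reach $10^3\cdot103^4>10^{11}$. For $\varepsilon=0.02$ we obtain 303 rules and 101 output sets, against 6,843 rules originally. The saving in rules comes from working with $G$ itself instead of its Taylor coefficients, and is also available to the direct arguments.

*Example 2.* Approximate $P(x)=0.52+0.1x_1+0.38x_2-0.06x_1x_2$ on $[-1,1]^2$ with $\varepsilon=0.1$.

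Theorem 3.3 with $\varepsilon_1=0$ gives $n^*=6$. Thus $n=7$ suffices, with no further check. This is Ying's design, with 225 rules and labels reaching 4,606.

For Proposition 3.4 we have $H=0.94$, $K=10$, $h=0.094$, $L_1=0.16$ and $L_2=0.44$. Condition (5) allows $n=13$, which gives 729 rules and 21 output sets. Here the covering design uses more rules and far fewer output sets.

## 5. *Conclusions*

For fuzzy systems with bounded overlap and an averaging defuzzifier, uniform approximation on a cube reduces to the inclusion $B_p\subset V_{f(p)}$, and compactness supplies this inclusion on every sufficiently fine grid. Ying's formula for polynomial-based rules follows from the same averaging principle and needs no verification step.

The proof also separates the two parts of a design. For a nonzero target $G$, it is enough to use $2\lceil\|G\|/\varepsilon\rceil+1$ output sets, however rapidly $G$ varies and however many inputs it has. The variation of $G$ affects only how fine the input grid must be. The number of rules remains $(2n+1)^r$, so the argument does not lessen the exponential growth of grid-based rule bases with the number of inputs.
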